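# Noise Thresholds for Efficient Probabilistic Diagnosis with Bounded-Length Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much noise an efficient algorithm can tolerate when it seeks the *most probable explanation (MPE)* of a set of probe outcomes. We consider noisy-AND networks of arbitrary topology with $N$ probes of bounded length, a direct probe for each node, uniform priors, no leak, and link probability $q=N^{-\tau}$. Suppose first that the direct outcomes are arbitrary and the other outcomes are sampled from the network given these. We give a polynomial-time algorithm that, with high probability, finds an exact MPE if $\tau>1/2$, and a diagnosis with a $1-o(1)$ fraction of the MPE's probability if $\tau>1/3$. Unless NP = RP, neither exponent can be lowered, even for probes of length three. Under the same assumption, for $0<\tau<1/2$ the logarithm of the best achievable approximation ratio is $Nq^3$ up to polylogarithmic factors. The algorithm also applies when all outcomes are sampled. In that case we prove hardness, with probes of length four, for $0<\tau<1/4$ and for every sufficiently small constant $q$, and we leave the exact thresholds open.

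## Introduction

Finding the most probable explanation of a set of observations is NP-hard, both exactly (Shimony 1994) and approximately (Abdelbar & Hedetniemi 1998). Practical diagnosis has two features that these results do not address. The tests are usually reliable, and their outcomes are produced by the modeled system. One may hope that these features together make diagnosis easy.

Rish, Brodie, and Ma (2002) examined this hope for fault diagnosis in computer networks. Their experiments use uniform priors, one direct probe per node, and further noisy-AND probes, mostly of length four, with link probability (noise) $q$. The evidence is simulated from the network. A diagnosis is scored by $L/M$, where $L$ is its joint probability with the evidence and $M$ is that of the MPE. They observed that local algorithms lose accuracy slowly as $q$ grows. They also argued that a greedy algorithm is exact when all $N$ probes return their most likely outcomes and $(1-q)^N>q$. This condition allows noise of order $(\log N)/N$. We ask how far the noise can be raised if any polynomial-time algorithm may be used and the guarantee must hold for every topology.

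Our main setting allows arbitrary outcomes of the direct probes and samples the other outcomes conditionally. We obtain three results, of which the first and third assume NP $\ne$ RP.

1. For probes of length three and $N^{-1/2+\epsilon}\le q\le q_0$, no polynomial-time algorithm guarantees $L/M\ge e^{-cNq^3}$ with probability $1/2$. Here $c,q_0>0$ are absolute constants.
2. For any fixed probe length and $q\le 1/\mathrm{polylog}\,N$, a polynomial-time algorithm achieves $L/M\ge e^{-\tilde O(Nq^3)}$ with high probability. It is exact with high probability when $q\le N^{-1/2}/\mathrm{polylog}\,N$.
3. When all outcomes are simulated, as in the original experiments, the guarantee $L/M\ge e^{-cNq^4}$ is unattainable for probes of length four and $N^{-1/4+\epsilon}\le q\le q_0$.

Thus, in the main setting, the tolerable noise is about $N^{-1/2}$ for exact diagnosis and about $N^{-1/3}$ for nearly optimal diagnosis. In neither setting does a small constant noise make the problem tractable.

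The next section fixes the model, and the one after it proves the lower bounds. We then describe the algorithm and bound its error in terms of the noise. Related work and open questions are discussed last.

## Background and problem formulation

Each of $n$ nodes is faulty independently with probability $1/2$. A *probe* is a set of nodes. Given the node states, the probes are independent, and a probe containing $k$ faulty nodes succeeds with probability $q^k$. Every node has a *direct* probe containing only that node. There are $m$ other probes, each with at most $r$ nodes, and $N=n+m$. Below, "probe" without qualification means one of these $m$. The input consists of the network, the rational number $q$, and all outcomes.

Let $K$ be the set of nodes whose direct probe failed; these are certainly faulty. Let $V$ be the set of remaining nodes, and let $Y\subseteq V$ be the set of *hidden faults*. Given $K$, each node of $V$ belongs to $Y$ independently with probability $q/(1+q)$.

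For a probe $a$, let $k_a$ be the number of its nodes in $K$, and $S_a$ the set of its nodes in $V$. Its *weight* is $w_a=q^{k_a}$, so it succeeds with probability $w_aq^{|Y\cap S_a|}$. The weight $w(F)$ of a family $F$ is the sum of the weights of its members.

We distinguish two kinds of evidence.

- **Simulated evidence.** All outcomes are sampled from the network.
- **Conditional evidence.** The set $K$ is arbitrary, and the other outcomes are sampled given $K$.

Conditional evidence arises when the $m$ probes are chosen after the direct probes have returned. It is also simulated evidence for the noisy-AND network on $V$ with priors $q/(1+q)$ and leaks $1-w_a$. That network is nearly deterministic in the sense of Rish, Brodie, and Ma (2002, Lemma 5): all its conditional probabilities are within $q$ of 0 or 1. A guarantee for every $K$ implies the same guarantee for simulated evidence.

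Put $\ell=\ln(1/q)$ and $\phi(k)=-\ln(1-q^k)$, with $\phi(0)=\infty$. Let $j_x$ be the number of successful probes through $x$. Up to an additive constant, the negative log-probability of the fault set $K\cup y$, for $y\subseteq V$, is

$$\mathrm{cost}(y)=\ell\sum_{x\in y}(1+j_x)+\sum_{a\text{ failed}}\phi(k_a+|y\cap S_a|).\tag{1}$$

Let $Y^*$ be a minimizer, with ties broken by a fixed rule. The *loss* of $y$ is $\mathrm{cost}(y)-\mathrm{cost}(Y^*)=\ln(M/L)$. The function $\phi$ is decreasing and convex. For $k\ge1$ and $q\le1/2$,

$$q^k\le\phi(k)\le(1+q)q^k,\qquad \phi(k)-\phi(k+1)\ge q^k/2.\tag{2}$$

We use the following Chernoff bounds. If $X$ is a sum of independent $[0,1]$-valued variables, then

$$P(X\le EX/2)\le e^{-EX/8},\qquad P(X\ge t)\le2^{-t}\ \ (t\ge6EX),\qquad Ez^X\le e^{(z-1)EX}\ \ (z>0).$$

## Accuracy of efficient diagnosis

A reduction cannot choose the sampled outcomes, so it must arrange for typical outcomes to encode a hard instance. We give each node just enough probes that, when all of them fail, it is about equally likely to be faulty or not. The weak "explaining away" between such nodes then determines the MPE.

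**Construction.** Let $H$ be a 3-regular graph on $\nu$ vertices, and let $k\in\{1,2\}$. The network has $k$ *hub* nodes and a *cloud* of $b$ nodes for each vertex of $H$. For every two nodes in adjacent clouds, there is one probe containing them and the hubs. Including direct probes, the size is $N_0=k+\nu b+\frac32\nu b^2$.

For $k=1$ we use conditional evidence, with $K$ consisting of the hub. For $k=2$ we use simulated evidence and condition on both hubs lying in $K$. A cloud node is then outside $K$ with probability $\kappa=1$ or $\kappa=(1+q)/2$, respectively. Until Lemma 1, asymptotic notation refers to $q\to0$ and is uniform in $H$.

Put $w=q^k$ and

$$\alpha=\phi(k)-\phi(k+1),\qquad \alpha'=\phi(k+1)-\phi(k+2),\qquad J=\alpha-\alpha'.$$

By (2), both $\alpha$ and $J$ equal $w(1+O(q))$, and $\alpha'=O(wq)$. Let $s_i$ count the nodes of cloud $i$ outside $K$, and define

$$g_i=\sum_{j:\,ij\in H}\bigl(\alpha s_j+\alpha'(b-s_j)\bigr),\qquad \bar g=Eg_i=3b\bigl(\kappa\alpha+(1-\kappa)\alpha'\bigr).$$

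Choose the integer $b$ so that $\bar g=\ell(1+q/3)+O(w)$. Writing $s=\kappa b$ and $\mu=2sq$, and using $w=o(\ell q)$, we have

$$3sw=\ell(1+O(q)),\qquad \bar g-\ell=(1+o(1))\frac{\ell q}3,\qquad J\mu=(1+o(1))\frac{2\ell q}3.\tag{3}$$

In particular $\mu\to\infty$.

Call a cloud node *suspect* if it is outside $K$ and all its probes failed. By convexity, removing a node of cloud $i$ from $y$ raises the second sum in (1) by at most $g_i$. For small $q$,

$$g_i\le3b\alpha\le\frac{\bar g}{\kappa}\le\frac{2\ell(1+q/2)}{1+q}<2\ell.$$

A node of $y$ that is not suspect contributes at least $2\ell$ to the first sum, so removing it lowers the cost. We may therefore assume that $y$ contains only suspects.

Let cloud $i$ have $n_i$ suspects, of which $y$ contains $\xi_in_i$, where $\xi_i\in[0,1]$. Put $\rho_i=n_i/\mu$ and $\theta_i=(g_i-\ell)/(J\mu)$. Every probe meeting $y$ has failed, and a probe containing two nodes of $y$ changes the cost by $-2\alpha+J$. Hence

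$$\frac{\mathrm{cost}(y)-\mathrm{cost}(\emptyset)}{J\mu^2}=-\sum_i\theta_i\rho_i\xi_i+\sum_{ij\in H}\rho_i\rho_j\xi_i\xi_j.\tag{4}$$

**The coefficients concentrate.** We show that $\theta_i\to1/2$ and $\rho_i\to1$ in mean square. By (3), $E\theta_i\to1/2$. If $k=1$, then $\theta_i$ is constant. If $k=2$, its variance is at most $3b/\mu^2=O(1/(sq^2))=O(1/\ell)$.

For $\rho_i$, condition on the states of the $3b$ nodes in the adjacent clouds. Let $z$ of them be working, so that $z$ is binomial with mean $3s/(1+q)$. All probes of a faulty node of cloud $i$ fail with probability $\Pi_1\ge1-3bwq=1-o(1)$. For a working node, the probability is

$$\Pi_0=(1-w)^z(1-wq)^{3b-z}=e^{-wz+O(\ell q)}=(1+o(1))\,q\,e^{-w(z-Ez)}.$$

Jensen's inequality and Hoeffding's lemma give

$$1\le Ee^{-pw(z-Ez)}\le e^{3bp^2w^2/8}=1+o(1)\qquad(p=1,2).$$

Thus $\Pi_0/q\to1$ in mean square. Distinct nodes of a cloud share no probe, so $n_i$ is conditionally binomial with mean $s(\Pi_0+q\Pi_1)/(1+q)$. Its conditional variance is at most this mean. Since $\mu\to\infty$, it follows that $\rho_i\to1$ in mean square.

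**Recovering an independent set.** For every $\xi$, the right side of (4) differs from

$$f(\xi)=-\tfrac12\sum_i\xi_i+\sum_{ij\in H}\xi_i\xi_j$$

by at most $\mathrm{Err}=\sum_i|\theta_i\rho_i-\frac12|+\sum_{ij\in H}|\rho_i\rho_j-1|$. By Cauchy–Schwarz, $E\,\mathrm{Err}=o(\nu)$.

Since $f$ is multilinear, we can round $\xi$ to a 0/1 vector, one coordinate at a time, without increasing $f$. If both ends of an edge are selected, deleting one of them decreases $f$. This yields an independent set of size at least $-2f(\xi)$.

Let $\mathrm{mis}(H)$ be the maximum size of an independent set. Compare $y$ with the diagnosis that takes all suspects in the clouds of a maximum independent set. By (4), the set we obtain has size at least

$$\mathrm{mis}(H)-4\,\mathrm{Err}-2\,\mathrm{loss}(y)/(J\mu^2).$$

For small $q$ we have $J\mu^2\ge b^2q^{k+2}/2\ge N_0q^{k+2}/(4\nu)$. Applying Markov's inequality to $\mathrm{Err}$, we arrive at the following statement.

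**Lemma 1.** *For every $\eta>0$ there is $q_0>0$ such that, for all $q\le q_0$, $k\in\{1,2\}$, and 3-regular $H$, the following holds with probability at least $0.99$ over the evidence above. Every diagnosis of loss at most $\eta N_0q^{k+2}/16$ can be converted in polynomial time into an independent set of $H$ of size at least $\mathrm{mis}(H)-\eta\nu$.*

We combine this with a known result (Alimonti & Kann 2000; Chlebík & Chlebíková 2006): *there is a constant $\eta>0$ such that, given a 3-regular graph $H$ on $\nu$ vertices and a number $h$, it is NP-hard to distinguish $\mathrm{mis}(H)\ge h$ from $\mathrm{mis}(H)<h-\eta\nu$.*

**Theorem 2.** *Assume NP $\ne$ RP. There are constants $c,q_0>0$ such that the following holds for every $\epsilon>0$ and every rational $q=q(N)$ computable in time polynomial in $N$.*

*(a) If $N^{-1/2+\epsilon}\le q\le q_0$ for all large $N$, no randomized polynomial-time algorithm achieves $\ln(M/L)\le cNq^3$ with probability at least $1/2$ on conditional evidence, for every network with $r=3$ and every $K$.*

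*(b) If $N^{-1/4+\epsilon}\le q\le q_0$ for all large $N$, no randomized polynomial-time algorithm achieves $\ln(M/L)\le cNq^4$ with probability at least $1/2$ on simulated evidence, for every network with $r=4$.*

**Proof.** Take $k=1$ for (a), $k=2$ for (b), and $c=\eta/160$. Given a large instance $H_0$ on $\nu_0$ vertices, put $N=\nu_0^{\lceil1/\epsilon\rceil}$. Since $b^2=O(\ell^2q^{-2k})=O(N^{1-2\epsilon}\ln^2N)$, we have $\nu_0b^2=o(N)$.

Let $H$ consist of as many disjoint copies of $H_0$ as possible subject to $N_0\le N/5$. Then $N_0\ge N/10$, and $H$ inherits the gap once $h$ is multiplied by the number of copies. Take five disjoint copies of the network for $H$, and add isolated nodes to reach size $N$.

Sample the evidence and run the supposed algorithm. In (a), let $K$ consist of the five hubs. In (b), some copy has both hubs in $K$ with probability $1-(1-(1-q)^2/4)^5$, which exceeds $3/4$ for small $q_0$. Select the first copy whose hubs are in $K$.

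The loss is a sum of nonnegative losses over the components of the network. So, when the algorithm succeeds, its loss on the selected copy is at most $cNq^{k+2}\le\eta N_0q^{k+2}/16$. By Lemma 1, with probability at least $1/2-1/4-0.01$ we find an independent set of size at least $\mathrm{mis}(H)-\eta\nu$.

Accept if the set found has size at least $h-\eta\nu$. This never accepts a negative instance, and accepts a positive one with constant probability. Hence NP = RP, a contradiction. ∎

## Diagnosis complexity and approximations

We now construct an algorithm that matches Theorem 2(a) up to polylogarithmic factors. The difficulty is that degrees and overlaps are unrestricted. One hidden fault can cause many probes to fail, and the evidence may locate it only within a set of nodes that nearly always occur together. We first identify such sets, and then show that the MPE agrees with the true state about which of them contain a fault.

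**Assumptions.** Fix $r$, the network, and $K$. Let $N$ be large and put $\Lambda=\lceil\ln^2N\rceil$. Assume $N^{-2}\le q\le(\ln N)^{-c_r}$, where $c_r$ is a sufficiently large constant. Implicit constants, and the powers of $\ln N$ hidden by $\tilde O$, depend only on $r$.

**Cores.** We designate some subsets of $V$ as *cores*. A *test* is a probe or a core. A core $C$ has node set $S_C=C$ and weight 1. It *fails* if it meets $Y$, and *succeeds* otherwise. A core and a probe with the same node set are different tests.

Cores are defined in decreasing order of size, from $r$ down to 1. For a set $C$, let $F(C)$ consist of the probes and larger cores $e$ such that $C\subseteq S_e$ and no core $C'\ne e$ satisfies $C\subsetneq C'\subseteq S_e$. Then $C$ is a core if

$$w(F(C))\ge\Lambda^{r+1-|C|}.$$

Every core is contained in a probe, so there are at most $2^rN$ cores. They depend only on the network, $q$, and $K$, and can be listed in polynomial time.

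**Lemma 3** (cores). *(a) If $C$ is a core, $X\cap C=\emptyset$, and $|X|\le\Lambda/2$, then the probes that contain $C$ and miss $X$ have total weight at least $\Lambda/2$.*

*(b) The outcomes of all cores can be inferred from the evidence in polynomial time, with error probability $e^{-\Omega(\Lambda)}$.*

**Proof.** Put $d=w(F(C))\ge\Lambda$. We first show that the members of $F(C)$ through any node $x\notin C$ weigh at most $\Lambda^{r-|C|}\le d/\Lambda$. If $|C|=r$, there are none. If $C\cup\{x\}$ is a core, it is the only possible such member. Otherwise all of them belong to $F(C\cup\{x\})$, whose weight is below $\Lambda^{r-|C|}$.

(a) The members of $F(C)$ that miss $X$ therefore weigh at least $d/2$. If all of them are probes, we are done. Otherwise one is a larger core, and we apply downward induction on size to that core.

(b) Process the cores from large to small. Declare $C$ successful if at least $d/4$ members of $F(C)$ succeeded. By considering the first error, it suffices to analyze this rule using the true outcomes of the larger cores.

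If $C$ meets $Y$, the successes are independent given $Y$, with total mean at most $qd$. The error probability is at most $2^{-d/4}$.

Now condition on $C$ missing $Y$. The weight of the members meeting $Y$ is at most a sum of independent terms, one for each $x\notin C$. Each term is at most $d/\Lambda$, and their total mean is at most $rqd$. So this weight is below $d/2$ except with probability $2^{-\Lambda/2}$. Given such a $Y$, the number of successes has mean at least $d/2$, and is below $d/4$ with probability at most $e^{-d/16}$. A union bound over the cores completes the proof. ∎

**Lemma 4** (location of the MPE). *Let $\lambda=1/(16r)$.*

*(a) For every $X\subseteq V$, $P(X\subseteq Y\cup Y^*)\le(3q^{\lambda/2})^{|X|}$.*

*(b) With probability $1-e^{-\Omega(\Lambda)}$, the sets $Y$ and $Y^*$ meet exactly the same cores.*

**Proof.** We describe parts of $Y\cup Y^*$ by *witnesses*. A witness $\sigma=(A,B,O,Q)$ consists of three disjoint sets of nodes and a set of probes. Put $R=A\cup B\cup O$ and $|\sigma|=|R|+|Q|$. The witness is *true* if

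$$A\subseteq Y\setminus Y^*,\qquad B\subseteq Y^*\setminus Y,\qquad O\subseteq Y\cap Y^*,$$

and every probe $a\in Q$ has $k_a=0$, meets $B$, and misses $Y$. Such probes necessarily succeed.

The *class* of a probe $a$ is the pair $(u_a,v_a)\in\{0,\dots,r\}^2$, where

$$u_a=k_a+|S_a\cap(A\cup O)|,\qquad v_a=k_a+|S_a\cap(B\cup O)|.$$

A probe is *clean* if it misses $(Y\cup Y^*)\setminus R$. The witness is *closed* if

- (i) every probe with $u_a=0<v_a$ is in $Q$; and
- (ii) in every class $(u,v)$ with $u\ge1$ and $u\ne v$, at least half of the probes are clean.

Finally, define two numbers that depend only on $\sigma$:

$$U^+=\sum_{a:\,v_a>u_a\ge1}q^{u_a},\qquad U^-=\sum_{a:\,u_a>v_a}q^{v_a}.$$

*Step 1: a fixed witness is unlikely.* We claim that

$$P(\sigma\text{ is true and closed})\le q^{\lambda|\sigma|}e^{-\lambda(U^++U^-)/8}.\tag{5}$$

Let $Z^+$ and $Z^-$ count the successful probes in the sums defining $U^+$ and $U^-$. Suppose $\sigma$ is true and closed, and consider

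$$\mathrm{cost}(Y^*)-\mathrm{cost}((Y^*\setminus B)\cup A)\le0.$$

The direct probes contribute $\ell(|B|-|A|)$ to this difference. A successful probe contributes $\ell(v_a-u_a)$. A failed probe contributes $\phi(v_a+e_a)-\phi(u_a+e_a)$, where $e_a=|S_a\cap(Y^*\setminus R)|$. Thus probes with $u_a=v_a$ contribute zero. By (2), the others contribute as follows.

- Those with $u_a=0<v_a$ form $Q$, and contribute at least $\ell|Q|$.
- Those with $v_a>u_a\ge1$ contribute at least $\ell Z^+-2U^+$.
- Among those with $u_a>v_a$, a successful probe contributes at least $-r\ell$, a failed probe at least 0, and a clean failed probe at least $q^{v_a}/2$. By (ii), the total is at least $U^-/4-(r+1)\ell Z^-$.

Consequently

$$\Psi:=\ell(|A|-|B|-|Q|)+2U^+-\ell Z^++(r+1)\ell Z^--U^-/4\ge0.$$

Moreover, $Y$ satisfies two conditions that do not involve $Y^*$. First, $Y\cap R=A\cup O$. Second, in each class with $v>u\ge1$, at least half of the probes miss $Y\setminus R$. These conditions hold with probability at most $q^{|A|+|O|}$.

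Given any $Y$ satisfying them, $Z^+$ and $Z^-$ are independent sums of independent indicators. Their means are at least $U^+/2$ and at most $qU^-$, respectively. Hence

$$E[e^{\lambda\Psi}\mid Y]\le q^{\lambda(|B|+|Q|-|A|)}\exp\Bigl\{\Bigl(2\lambda-\frac{1-q^\lambda}2\Bigr)U^++\Bigl(q^{1-\lambda(r+1)}-\frac\lambda4\Bigr)U^-\Bigr\}.$$

For small $q$, both coefficients in the exponent are at most $-\lambda/8$. Markov's inequality and $1-\lambda\ge\lambda$ give (5).

*Step 2: a weighted union bound.* We grow a witness by a random procedure that does not look at $Y$ or at the outcomes. To *extend through a probe $a$* means to choose a uniform node of $S_a$ and add it to a uniform one of $A,B,O$.

If (i) fails, take the first probe violating it. With equal probabilities, either add that probe to $Q$ or extend through it. If (i) holds, choose a uniform class, then a uniform probe in that class, and extend through it. Halt if a choice is impossible or the chosen node is already in $R$.

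From a true witness that is not closed, the procedure moves to a true witness with probability at least $\gamma=1/(6r(r+1)^2)$. Indeed, a probe violating (i) either misses $Y$ or contains a node of $Y\setminus R$. If instead (ii) fails, more than half of the probes in some class contain a node of $(Y\cup Y^*)\setminus R$.

Let $\pi(\sigma)$ be the probability of visiting $\sigma$ from a starting witness $\sigma_0$. Each step increases the size by one, so $\sum_{|\sigma|=i}\pi(\sigma)\le1$ for every $i$. If $\sigma_0$ is true, then

$$\sum_{\sigma\text{ true and closed}}\pi(\sigma)\,\gamma^{-(|\sigma|-|\sigma_0|)}\ge1.\tag{6}$$

This is immediate if $\sigma_0$ is closed. Otherwise it follows by conditioning on the first step and using downward induction on $|\sigma_0|$.

Taking expectations in (6) and applying (5), we obtain, for $|\sigma_0|\ge1$ and $q^{\lambda/2}\le\gamma/2$,

$$P(\sigma_0\text{ is true})\le\sum_{i\ge|\sigma_0|}(q^\lambda/\gamma)^i\le q^{\lambda|\sigma_0|/2}.$$

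Summing over the $3^{|X|}$ partitions of $X$ into $A,B,O$, with $Q=\emptyset$, proves (a).

*Step 3: cores.* Suppose exactly one of $Y,Y^*$ meets a core $C$. Then one of at most $2r$ witnesses, each placing a single node of $C$ in $A$ or $B$, is true. In any true closed witness reached from it, $R\cap C$ is nonempty and lies wholly in $A$ or wholly in $B$.

A probe that contains $C$ and misses $R\setminus C$ thus has $u_a\ne v_a$ and $\min(u_a,v_a)=k_a$. It contributes $w_a$ to $|Q|+U^++U^-$. Either $|R|>\Lambda/2$ or Lemma 3(a) applies to $R\setminus C$. In both cases $|\sigma|+U^++U^-\ge\Lambda/2$. By (5) and (6), the event has probability at most

$$2r\sum_{i\ge1}(q^\lambda/\gamma)^ie^{-\lambda(\Lambda/2-i)/8}=e^{-\Omega(\Lambda)}.$$

A union bound over the cores proves (b). ∎

**A graph of small degree.** If $\{x\}$ is a core, let $F_x$ consist of that core alone. Otherwise let $F_x=F(\{x\})$. Then $w(F_x)\le\Lambda^r$, and by definition

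$$\text{a test }e\notin F_x\text{ through }x\text{ contains a core }C\ne e\text{ through }x.\tag{7}$$

Let $G$ be the graph on $V$ in which distinct nodes $x,z$ are adjacent if $w(F_x\cap F_z)\ge1/\Lambda$. Since $\sum_zw(F_x\cap F_z)\le r\,w(F_x)$, its degrees are at most $\Delta=r\Lambda^{r+1}$. The graph does not depend on the sampled outcomes. All distances below are measured in $G$.

**Algorithm *block-mpe*.** Put $t=\lceil\ln N/\ln\ln N\rceil$.

1. Infer the outcomes of the cores. Call a node *live* if every core through it failed.
2. Among the node sets of failed tests of weight 1, take those minimal under inclusion. Delete from them the nodes that are not live. The resulting sets are the *constraints*.
3. Put $h_a=1$ if $S_a$ contains a constraint, and $h_a=0$ otherwise. A live node $x$ is a *candidate* if it lies in a constraint or
$$\ell(1+j_x)\le\sum_{a\ni x,\ a\text{ failed}}\phi(k_a+h_a).\tag{8}$$
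4. Link candidates at distance at most 3, and call the connected components *groups*. A group is *compact* if all its pairwise distances are at most 3. Each compact group is a *block*. Split every other group into blocks, namely its connected components under sharing a constraint.
5. *Drop* a probe if it contains a candidate and its candidates do not all lie in one compact group. The *relaxed cost* is (1) without the $\phi$-terms of dropped probes.
6. Minimize the relaxed cost over sets of candidates that meet every constraint and have at most $t$ nodes in each block. Abort if there is no such set, or if a block has more than $t(\Delta+1)^3$ nodes.

After exponentiation, all comparisons are between rational numbers of polynomial length.

**Proposition 5.** *Let $D$ be the number of dropped probes. With probability $1-O(1/N)$,* block-mpe *returns a diagnosis of loss at most $2qD$ in polynomial time, and an exact MPE can be found in $2^{rD}$ times polynomial time.*

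**Proof.** Assume the conclusions of Lemmas 3(b) and 4(b). Then all nodes of $Y\cup Y^*$ are live, and both $Y$ and $Y^*$ meet every failed test of weight 1. Hence both sets meet every constraint. Conversely, a set meeting every constraint meets every failed test of weight 1.

*Each constraint is a clique of $G$.* Represent the minimal set from which it came by a failed test $e$ of weight 1, choosing a core if possible. Suppose $e\notin F_x$ for a live node $x\in S_e$. By (7), $S_e$ contains a core $C\ne e$ through $x$, and $C$ has failed. Minimality gives $C=S_e$, contradicting the choice of $e$. So $e\in F_x$ for every live $x\in S_e$, which proves the claim. In particular, each constraint lies in one block.

*Every $x\in Y^*$ is a candidate.* If $x$ lies in no constraint, then $Y^*\setminus\{x\}$ still meets all constraints. Removing $x$ saves the left side of (8) and adds at most its right side. Optimality gives (8).

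*Blocks are small.* The graph linking nodes at distance at most 3 has degrees at most $(\Delta+1)^3$. It therefore has at most $N(e(\Delta+1)^3)^t$ connected sets of size $t$. By Lemma 4(a), the probability that $Y\cup Y^*$ contains one is at most

$$N\bigl(3e(\Delta+1)^3q^{\lambda/2}\bigr)^t\le N(\ln N)^{-2t}\le1/N,$$

since $c_r$ is large. Assume it contains none.

The part of $Y\cup Y^*$ in any block is connected in this graph. This is clear for a compact group or a single node. Any other block is a connected union of constraints, each of which is a clique containing a node of $Y$. Thus each block has fewer than $t$ nodes of $Y\cup Y^*$. The same descriptions show that it has at most $t(\Delta+1)^3$ nodes in all.

*Time and loss.* On sets of candidates, the relaxed cost is a constant plus a sum over blocks. Step 6 can therefore examine the blocks separately, trying $(\ln N)^{O(t)}=N^{O(1)}$ subsets of each.

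The set $Y^*$ is feasible in Step 6, so the relaxed cost of the output is at most $\mathrm{cost}(Y^*)$. The output meets all constraints, so each omitted term is at most $\phi(1)\le2q$. This bounds the loss.

For an exact MPE, try each of the at most $2^{rD}$ assignments to the candidates on dropped probes. The omitted terms are then constant. Run Step 6 subject to each assignment, and keep the result of least cost. ∎

## The effect of noise on approximation error

It remains to count the dropped probes. We show that dropping a probe requires two unlikely events in its vicinity.

**Lemma 6.** *With probability $1-O(1/\ln N)$, $D=\tilde O(Nq^2)$.*

**Proof.** Let $\mathcal G$ be the event that the outcomes of the cores are inferred correctly and that, for every $x$,

$$\sum_{z\in Y:\ \mathrm{dist}(x,z)>1}w(F_x\cap F_z)\le1.\tag{9}$$

This is a sum of independent terms, each below $1/\Lambda$, with total mean at most $qr\Lambda^r\le1/6$. Hence $P(\mathcal G)=1-e^{-\Omega(\Lambda)}$.

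Put

$$d_x=\sum_{a\ni x}w_a,\qquad\beta_x=E[j_x\mid Y]=\sum_{a\ni x}w_aq^{|Y\cap S_a|}.$$

Call $x$ *crowded* if the probes through $x$ that contain at least two hidden faults weigh more than $d_x/\Lambda$. By Markov's inequality, this has probability at most $r^2q^2\Lambda$. Let $I_x$ be the event

$$\ell(1+j_x)\le(1+3/\Lambda)\beta_x+2.$$

Call $x$ a *source* if $x\in Y$, or if $I_x$ holds and every core through $x$ meets $Y$.

*Step 1: on $\mathcal G$, every uncrowded candidate $x$ is within distance 1 of a source.* Suppose no hidden fault is within distance 1 of $x$. Then $x$ is in no constraint, so (8) holds. By (2), the right side of (8) is at most $(1+q)\sum_{a\ni x}w_aq^{h_a}$. We split the last sum into three parts.

- Probes with $h_a=|Y\cap S_a|$ contribute at most $\beta_x$.
- A probe with $h_a=0$ that contains some $z\in Y$ belongs to $F_x\cap F_z$. Otherwise, by (7), it would contain a failed core and hence a constraint. By (9), these probes contribute at most 1.
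- Probes with $h_a=1<|Y\cap S_a|$ contribute at most $qd_x/\Lambda$. This is at most $2\beta_x/\Lambda$, because an uncrowded node has $\beta_x\ge qd_x(1-1/\Lambda)$.

Since $(1+q)((1+2/\Lambda)\beta_x+1)\le(1+3/\Lambda)\beta_x+2$, the event $I_x$ holds. As $x$ is live, it is itself a source.

*Step 2: $P(I_x\mid Y)=O(q)$ for every $Y$.* If $\beta_x>\Lambda$, then $I_x$ implies $j_x\le\beta_x/2$. This has probability at most $e^{-\Lambda/8}\le q^2$.

If $\beta_x\le\Lambda$, then $I_x$ implies $q^{j_x}\ge e^{-\beta_x-5}/q$. On the other hand, $E[q^{j_x}\mid Y]\le e^{-(1-q)\beta_x}\le e^{1-\beta_x}$. Markov's inequality gives the bound $e^6q$.

*Step 3: two distinct nonadjacent nodes $x,z$ are both sources with probability $O(q^2)$.* Both lie in $Y$ with probability at most $q^2$. By Step 2, the probability that one lies in $Y$ and the other satisfies its event $I$ is $O(q^2)$.

In the remaining case, $I_x$ and $I_z$ hold and all cores through either node meet $Y$. If either node lies in a core, that core meets $Y$ with probability at most $rq$, and Step 2 supplies another factor $O(q)$.

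If neither lies in a core, then by (7) all their common probes belong to $F_x\cap F_z$, and so weigh less than 1. By Step 2 we may assume $\beta_x,\beta_z\le\Lambda$. Let $j$ count the successful probes through either node. Its conditional mean is at least $\beta_x+\beta_z-1$, so $E[q^j\mid Y]\le e^{3-\beta_x-\beta_z}$. Together, $I_x$ and $I_z$ imply

$$q^j\ge q^{j_x+j_z}\ge e^{-\beta_x-\beta_z-10}/q^2.$$

This has probability at most $e^{13}q^2$.

*Step 4: a fixed probe $a$ is rarely dropped.* There are $\tilde O(1)$ nodes within distance 7 of $S_a$. Except with probability $\tilde O(q^2)$, none of them is crowded and the sources among them are pairwise adjacent. Suppose this holds, together with $\mathcal G$, and that $S_a$ contains a candidate $x$.

Let $W$ be the set of candidates within distance 6 of $S_a$. By Step 1, any two members of $W$ are at distance at most 3. In particular, all of them are within distance 3 of $x$. So every candidate linked to a member of $W$ also belongs to $W$. Thus $W$ is a compact group, and $a$ is not dropped.

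It follows that $E[D\cdot\mathbf 1_{\mathcal G}]=\tilde O(Nq^2)$. Markov's inequality, with an extra factor $\ln N$, completes the proof. ∎

**Theorem 7.** *For every fixed $r$ there is a constant $c_r$ with the following property. Let $q\le(\ln N)^{-c_r}$. For every network with probes of length at most $r$ and every $K$, with probability $1-O(1/\ln N)$ over conditional evidence:*

*(a) a deterministic polynomial-time algorithm returns a diagnosis with $\ln(M/L)=\tilde O(Nq^3)$, which is an exact MPE if $q\le N^{-1/2}(\ln N)^{-c_r}$;*

*(b) a deterministic algorithm finds an exact MPE in $2^{\tilde O(Nq^2)}$ times polynomial time.*

*The same holds for simulated evidence.*

**Proof.** For $q\ge N^{-2}$, combine Proposition 5 with Lemma 6. If $q\le N^{-1/2}(\ln N)^{-c_r}$, the bound on $D$ is below 1, so $D=0$.

For $q<N^{-2}$, return $y=\emptyset$. With probability at least $1-1/N$ there is no hidden fault. Then $\mathrm{cost}(\emptyset)\le2qN<\ell$, while every nonempty set costs at least $\ell$.

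The statement for simulated evidence follows by averaging over $K$. ∎

Theorems 2(a) and 7 together locate both thresholds.

**Corollary 8.** *Assume NP $\ne$ RP. Fix $r\ge3$ and $\tau>0$, and let $q=1/\lceil N^\tau\rceil$. Consider polynomial-time algorithms that must succeed with probability $1-o(1)$ on conditional evidence, for every network with probes of length at most $r$ and every $K$.*

- *Exact MPE diagnosis is possible if $\tau>1/2$ and impossible if $\tau<1/2$.*
- *The accuracy $L/M\ge0.99$ is achievable if $\tau>1/3$ and unachievable if $\tau<1/3$.*

## Discussion and conclusions

We have measured how far the low-noise guarantee of Rish, Brodie, and Ma (2002) can be extended for probes of bounded length. On conditional evidence, the noise can be raised from order $(\log N)/N$ to about $N^{-1/2}$ for exact diagnosis, and to about $N^{-1/3}$ for nearly optimal diagnosis. Neither exponent can be improved unless NP = RP. These are asymptotic statements about the worst topology, and we have not tried to make the constants practical.

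Earlier guarantees that allow arbitrary topology rely on a small expected number of abnormal events (Poole 1993), or on an explanation of high probability (Bodlaender, van den Eijkhof, & van der Gaag 2002). Theorem 7 permits polynomially many hidden faults and makes no assumption on the probability of the MPE, the node degrees, or the induced width. Other positive results use stability of the instance (Lang et al. 2021), or a random graph together with additional observations (Soltanalian 2026). The number of tests needed to recover the true state is a separate question, settled for noise on the test outcome by Hintze et al. (2024). We know of no earlier matching bounds on the noise level at which computing the MPE of sampled evidence becomes intractable.

The closest lower bounds concern graph problems under random deletions (Reichman & Shinkar 2015) or random weights (Gamarnik, Goldberg, & Weber 2010). Our use of clouds follows the first of these. The added difficulty here is that the same network generates the evidence and defines the objective, so the coefficients of the hard instance cannot be set freely.

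Our cores adapt the sunflowers of Erdős and Rado (1960), and resemble the hypergraph decomposition of Guruswami, Kothari, and Manohar (2022). Lemma 4 is related to cluster-counting arguments for minimum-weight decoding (Kovalev & Pryadko 2013), with the random growth of witnesses replacing their degree bound. Solving small residual components by enumeration follows Beck (1991).

For fully simulated evidence, our bounds do not match. Up to factors $N^{o(1)}$, the threshold for exact diagnosis lies between $N^{-1/2}$ and $N^{-1/4}$, and that for nearly optimal diagnosis lies between $N^{-1/3}$ and $N^{-1/4}$. A random $K$ perturbs the coefficients $g_i$ in our construction, and we needed a second hub and larger clouds to overcome this. Whether an algorithm can exploit that perturbation on every network is open. Probes of unbounded length and small positive leaks also remain to be treated.
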